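\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Msgd}{\widehat{M}^{\mathbf{sgd}}}
\newcommand{\Munbs}{\widehat{M}^{\mathbf{unbs}}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Qh}{\widehat{Q}}

\begin{document}

\title{A Short Proof of Asymptotic Normality\\ for Online Inference with Matrix Context}
\author{Claude}
\date{Autonomous unpublished manuscript}
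\maketitle

\begin{abstract}
Inference for a low-rank reward model in a sequential experiment must account for both the rank constraint and the adaptive choice of actions. Han, Sun and Zhang proposed an estimator that combines stochastic gradient descent (SGD), online debiasing and a truncated singular value decomposition (SVD), and their main theorem states that its linear forms are asymptotically normal. We give a short, self-contained proof of that theorem and of the SGD error bound behind it. The SGD bound follows from a one-step drift inequality. The truncated SVD is handled by four exact block identities and Cauchy--Schwarz, so only second moments of the debiased estimator are needed. No spectral series, operator-norm concentration or martingale Bernstein inequality is used, and the sample size and signal-to-noise conditions are unchanged. The proof also restores a term omitted from the original variance. With this term, incoherence is unnecessary, and the original formula follows in every case in which it is valid.
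\end{abstract}

\noindent{\it Keywords}: online inference, contextual bandit, low-rank matrix, drift analysis, truncated SVD.

\section{Introduction}

In mobile health and similar applications, an action is chosen after an image or another matrix of measurements has been observed, and the rule for choosing it changes as data arrive. The experimenter then wants to know which features affect the outcome. \citet{han2025} model this situation as follows. At time $t$ a context $X_t\in\mathbb{R}^{d_1\times d_2}$ arrives, an action $a_t\in\{0,1\}$ is taken, and the reward is
\begin{equation}\label{eq:model}
y_t=\ip{M_{a_t}}{X_t}+\xi_{a_t,t},
\end{equation}
where $M_0$ and $M_1$ have rank $r$. The target is a linear form $\ip{M_i}{T}$, such as an entry of $M_i$ or a contrast between two entries.

Their procedure tracks $M_i$ by low-rank SGD, averages inverse-probability-weighted corrections of the iterates, and truncates the average to rank $r$. Their main result (Theorem 3.1 there) is a central limit theorem for the resulting estimate of $\ip{M_i}{T}$. It rests on a bound for the whole SGD trajectory (Theorem 2.2 there). We prove both results from the definitions. Our contributions are the following.

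\begin{itemize}
\item Theorem \ref{thm:sgd} gives the SGD bound with the original rate and failure probability, including the case of decaying exploration. The original proof unrolls the error recursion, controls three martingales in three Orlicz norms, and uses two lemmas on products of step sizes in each of two time regimes. We divide the squared error by its target value and show that an exponential of this ratio cannot grow much in one step. This takes only the mean, the second moment and a crude tail bound of a single update.

\item Theorem \ref{thm:clt} gives asymptotic normality. The original proof passes to a symmetric dilation, bounds the noise in operator norm, expands the spectral projector in the infinite series of \citet{xia2021normal}, and estimates three remainders. We observe that the assumed signal-to-noise ratio already makes the noise small in \emph{Frobenius} norm. The linearization error has an exact formula in each of its four blocks, and Cauchy--Schwarz separates the empirical singular spaces from the noise. A covariance bound then suffices.

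\item The variance in Theorem \ref{thm:clt} includes the component of $T$ that lies in both singular spaces of $M_i$. \citet{han2025} omit this component. It is negligible for the entries and contrasts that they test, but not for every $T$ allowed by their assumptions. Section \ref{sec:variance} gives a counterexample and identifies exactly when their formula holds.
\end{itemize}

Beyond elementary facts about sub-Gaussian variables, we use only Weyl's inequality, the Eckart--Young theorem and the martingale central limit theorem. We do not revisit the results of \citet{han2025} on variance estimation or on the optimal policy value.

\subsection{Related Literature}

Three lines of work bear on the proof.

\textbf{Online Low-Rank Estimation and Inference.} The model and estimators studied here are those of \citet{han2025}. They build on the rebalanced SGD of \citet{jin2016}, whose analysis uses supermartingales confined to a neighborhood of the truth, and on the weighted gradients of \citet{chen2021}. \citet{wen2023} treat tensor regression using supermartingale concentration and a spectral representation, and \citet{duan2025} treat matrix completion bandits. \citet{peng2026} study a different, nuclear-norm based estimator for independent batches. We know of no other proof of the theorem considered here.

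\textbf{Linear Forms and the Truncated SVD.} Debiasing followed by rank reduction was developed for matrix completion by \citet{chen2019} and \citet{xiayuan2021}. The variance given by the full tangent-space projection of $T$ is not new: it appears for matrix completion in \citet{ma2023}. \citet{vu2021} expand the truncated SVD to second order and bound the norm of the first-order remainder. Lemma \ref{lem:svd} instead bounds that remainder in one fixed direction, which gives the dependence on dimension needed here. Its first step is a version of the residual bound of \citet{wedin1972}, which we reprove.

\textbf{Drift Analysis.} Bounding exit probabilities by an exponential of a process with negative drift is the method of \citet{hajek1982}. The negative drift in our setting comes from a local inequality of \citet{jin2016}. We derive it from the fact that the difference of two nearby rank-$r$ matrices has a quadratically small normal component, which is familiar in Riemannian optimization \citep{wei2016}.

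\subsection{Notations and Organization}

We write $\|\cdot\|$ and $\fn{\cdot}$ for the operator and Frobenius norms, $\ip{A}{B}=\operatorname{tr}(A^\top B)$, $I\{\cdot\}$ for an indicator, and $d=\max\{d_1,d_2\}\ge2$. A rank-$r$ truncated SVD of $Y$ is denoted by $[Y]_r$. For an orthogonal projector $P$ we put $P_\perp=I-P$. The constant $C$ and the constants hidden in $\lesssim$ may change from line to line. They depend only on the fixed parameters $c,\alpha,\beta,p_0,C_0,\kappa$ introduced below.

Section \ref{sec:sgd} states the estimation result and Section \ref{sec:inference} states the inference result. Appendix \ref{app:main} derives each from one lemma, and Appendix \ref{app:lemmas} proves the two lemmas.

\section{Online Decision Making and Low-Rank Estimation}\label{sec:sgd}

We fix an action $i$ and write $M=M_i$ and $\xi_t=\xi_{i,t}$.

\subsection{Sequential Decision Making}

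Let $\cF_t$ be generated by the initial estimates and all contexts, actions and noise variables up to time $t$. Conditioning on $\cF_t$ is denoted by $\bE_t$ and $\bP_t$. The policy enters only through the propensity and its inverse weight,
\[
p_t(X)=\bP(a_t=i\mid\cF_{t-1},X_t=X),\qquad w_t=\frac{I\{a_t=i\}}{p_t(X_t)}.
\]
In the notation of \citet{han2025}, $p_t=i\pi_t+(1-i)(1-\pi_t)$.

\subsection{Online Low-Rank Estimation via SGD}

Let $\Msgd_{t-1}=A\Sigma B^\top$ be an SVD of the current estimate, with $\Sigma$ of size $r\times r$. A weighted gradient step for the squared loss, applied to the balanced factors $A\Sigma^{1/2}$ and $B\Sigma^{1/2}$, gives
\begin{equation}\label{eq:sgd}
\Msgd_t=(A-s_tX_tB)\,\Sigma\,(B-s_tX_t^\top A)^\top,\qquad
s_t=\eta_tw_t\big(\ip{\Msgd_{t-1}}{X_t}-y_t\big).
\end{equation}
This is the estimator of \citet{han2025}. Their implementation stores factors $AF_1$ and $BF_2$ with $F_1F_2^\top=\Sigma$ and replaces them by $(A-s_tX_tB)F_1$ and $(B-s_tX_t^\top A)F_2$, whose product is \eqref{eq:sgd}.

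\subsection{Convergence Analysis of Low-Rank Estimation}

\begin{assumption}\label{as:model}
The context $X_t$ has i.i.d.\ $\mathcal N(0,1)$ entries and is independent of $\cF_{t-1}$. The noise $\xi_t$ is independent of $(\cF_{t-1},X_t,a_t)$, has mean zero and variance $\sigma^2>0$, and satisfies $\bE e^{z\xi_t}\le e^{z^2\sigma^2}$ for all real $z$. The matrix $M$ has rank $r$, norm $\|M\|=1$, and $r$-th singular value $\lambda\ge1/\kappa$.
\end{assumption}

\begin{assumption}\label{as:init}
The initial estimate has rank $r$, and $\fn{\Msgd_0-M}\le C_0\sigma\le\lambda/10$ for a constant $C_0>0$.
\end{assumption}

\begin{assumption}\label{as:explore}
There are constants $p_0>0$ and $\beta\in[0,1)$ such that $p_t\ge p_0t^{-\beta}$.
\end{assumption}

These are Assumptions 1--3 of \citet{han2025}, together with the normalization and signal-to-noise condition of their Theorem 2.2. We use one noise variable per action, which is no restriction because the unobserved one can be supplied by an independent draw. The weights satisfy
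\begin{equation}\label{eq:ipw}
0\le w_t\le t^\beta/p_0,\qquad \bE_{t-1}[w_tf(X_t,\xi_t)]=\bE_{t-1}[f(X_t,\xi_t)]
\end{equation}
for any integrable $f$, which may depend on $\cF_{t-1}$.

\begin{theorem}\label{thm:sgd}
Let Assumptions \ref{as:model}--\ref{as:explore} hold. For $c>0$, $\alpha\in(\beta,1)$ and $\gamma>0$, set
\[
t^\star=(\gamma^2dr\log^2d)^{1/(\alpha-\beta)},\qquad \bar t=\max\{t,t^\star\},\qquad \eta_t=c\,\bar t^{\,-\alpha}.
\]
There is a constant $\ell_0$, depending only on $c,\alpha,\beta,p_0,C_0,\kappa$, such that if $\gamma\log d\ge\ell_0$, then with probability at least $1-4nd^{-\gamma}$,
\[
\fn{\Msgd_t-M}\le\sqrt2\,C_0\gamma\sigma\sqrt{\frac{dr\log^2d}{\bar t^{\,\alpha-\beta}}}\qquad\text{for all }0\le t\le n.
\]
\end{theorem}

The condition $\gamma\log d\ge\ell_0$ holds in every dimension once $\gamma$ is large, so this contains Theorem 2.2 of \citet{han2025}. It also holds for any fixed $\gamma$ once $d$ is large.

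\section{Parameter Inference}\label{sec:inference}

\subsection{Online Debiasing Procedure}

For a deterministic matrix $T\ne0$, \citet{han2025} estimate $m_T=\ip{M}{T}$ by
\begin{equation}\label{eq:estimator}
\widehat m_T=\ip{[\Munbs_n]_r}{T},\qquad
\Munbs_n=\frac1n\sum_{t=1}^n\Big\{\Msgd_{t-1}+w_t\big(y_t-\ip{\Msgd_{t-1}}{X_t}\big)X_t\Big\}.
\end{equation}
Let $U$ and $V$ hold the $r$ left and right singular vectors of $M$, and put $P=UU^\top$ and $Q=VV^\top$. The map
\[
\cP W=W-P_\perp WQ_\perp
\]
is the orthogonal projection onto the tangent space of the rank-$r$ matrices at $M$.

\subsection{Asymptotic Normality of \texorpdfstring{$\widehat m_T$}{the Estimator}}

Limits are taken as $n,d\to\infty$. The quantities $M,T,r,\sigma$ and the policy may vary with $n$, while $\gamma$ and the other constants are fixed.

\begin{assumption}\label{as:T}
There is a constant $\alpha_T>0$ such that $\fn{\cP T}\ge\alpha_T\sqrt{r/d}\,\fn{T}$.
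\end{assumption}

\begin{assumption}\label{as:snr}
We have $dr\log^2d/n^\alpha\to0$, $(\sigma/\lambda)\sqrt{d^2r/n}\to0$ and $n=o(d^\gamma)$.
\end{assumption}

Since $\fn{\cP T}\ge\max\{\fn{U^\top T},\fn{TV}\}$, Assumption \ref{as:T} follows from Assumption 4 of \citet{han2025}. Assumption \ref{as:snr} is part of their Assumption 6. We do not impose their conditions of incoherence and $d_1\asymp d_2$.

\begin{assumption}\label{as:policy}
There is a deterministic function $p_\infty$ with values in $[p_0,1]$ such that
\[
\frac1n\sum_{t=1}^n\bE\,|p_t(X_t)-p_\infty(X_t)|\to0.
\]
\end{assumption}

The original hypothesis is that $p_t(X)\to p_\infty(X)$ in probability for every $X$. The dimension grows with $n$, and a limit in $t$ at fixed dimension would say nothing about the first $n$ rounds. We therefore read it jointly, along any sequence of contexts and of times $t\le n$ tending to infinity. It then gives $\sup_{\sqrt n\le t\le n}\sup_X\bE|p_t(X)-p_\infty(X)|\to0$, and Assumption \ref{as:policy} follows because $X_t$ is independent of $\cF_{t-1}$.

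For a standard Gaussian matrix $X$, define a norm $S$ by
\begin{equation}\label{eq:S}
S(W)^2=\bE\frac{\ip{X}{W}^2}{p_\infty(X)},\qquad\text{so that}\qquad \fn{W}\le S(W)\le\fn{W}/\sqrt{p_0}.
\end{equation}

\begin{theorem}\label{thm:clt}
Under Assumptions \ref{as:model}--\ref{as:policy} with $\beta=0$, and with the step sizes of Theorem \ref{thm:sgd},
\[
\frac{\widehat m_T-m_T}{\sigma S(\cP T)/\sqrt n}\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}

\subsection{Comparison with the Original Variance}\label{sec:variance}

Theorem 3.1 of \citet{han2025} normalizes by $S_i$, where
\[
S_i^2=\bE\frac{\ip{P_\perp XQ+PXQ_\perp}{T}^2}{p_\infty(X)}=S(\cP T-PTQ)^2.
\]
The ratio $S_i/S(\cP T)$ is deterministic, and \eqref{eq:S} gives $|S_i-S(\cP T)|\le\fn{U^\top TV}/\sqrt{p_0}$. Theorem \ref{thm:clt} thus has the following immediate consequence.

\begin{corollary}\label{cor:original}
Under the conditions of Theorem \ref{thm:clt}, $\sqrt n(\widehat m_T-m_T)/(\sigma S_i)\xrightarrow{d}\mathcal N(0,1)$ if and only if $S_i/S(\cP T)\to1$. In particular, this holds whenever
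\begin{equation}\label{eq:core}
\fn{U^\top TV}=o(\fn{\cP T}).
\end{equation}
\end{corollary}

The original proof also uses \eqref{eq:core}, and deduces it from incoherence. That deduction is valid for sparse $T$. Suppose that the rows of $U$ and $V$ have norms $O(\sqrt{r/d})$ and that $T$ has $k$ nonzero entries. The triangle inequality gives $\fn{U^\top TV}=O(\sqrt k\,\fn{T}\,r/d)$, so Assumption \ref{as:T} implies \eqref{eq:core} when $kr=o(d)$. This covers all the entries and contrasts considered by \citet{han2025}.

\begin{remark}
For general $T$ the original normalization fails. Let $d_1=d_2=d$, let $u_1=d^{-1/2}(1,\dots,1)^\top$, and let $u_2$ be a unit vector orthogonal to $u_1$. Take $M_0=M_1=u_1u_1^\top$, $T=u_1(u_1+u_2)^\top$ and $p_t\equiv1/2$. With exact initialization, a small constant $\sigma$, $n=d^3$, $\alpha=3/4$ and $\gamma>3$, every original assumption holds, including incoherence. Here $S(\cP T)^2=4$ and $S_i^2=2$, so the statistic normalized by $S_i$ converges to $\mathcal N(0,2)$.
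\end{remark}

\appendix

\section{Proof of Main Theorems}\label{app:main}

Throughout the proofs we write
\[
\ell=\gamma\log d,\qquad \Delta_t=\Msgd_t-M,\qquad
\rho_t^2=\frac{C_0^2\sigma^2\ell^2dr}{\bar t^{\,\alpha-\beta}},\qquad
x_t=\frac{\fn{\Delta_t}^2}{\rho_t^2}.
\]
The sequence $\rho_t$ is nonincreasing, $\rho_0=C_0\sigma\le\lambda/10$, and $x_0\le1$.

\subsection{Proof of Theorem \ref{thm:sgd}}

We must show that $x_t\le2$ for all $t\le n$ with the stated probability. The following one-step bound is proved in Section \ref{sec:drift}.

\begin{lemma}\label{lem:drift}
Under the conditions of Theorem \ref{thm:sgd}, for every $t\ge1$ there is an event $\cG_t\in\cF_t$ such that, on $\{x_{t-1}\le2\}$,
\[
\bP_{t-1}(\cG_t^c)\le2e^{-\ell},\qquad
\bE_{t-1}\big[e^{\ell x_t}I\{\cG_t\}\big]\le e^{\ell x_{t-1}}+e^\ell.
\]
\end{lemma}

Let $\tau$ be the first time at which $x_t>2$, and put $\Phi_t=e^{\ell x_{t\wedge\tau}}\prod_{k=1}^{t\wedge\tau}I\{\cG_k\}$. The lemma gives $\bE\Phi_t\le\bE\Phi_{t-1}+e^\ell$, so $\bE\Phi_n\le(n+1)e^\ell$. If $\tau\le n$, then either $\Phi_n>e^{2\ell}$, or $\cG_t$ fails for some $t\le\tau$. By Markov's inequality and a union bound,
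\[
\bP(\tau\le n)\le(n+1)e^{-\ell}+2ne^{-\ell}\le4nd^{-\gamma}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

The next lemma, proved in Section \ref{sec:svd}, linearizes the truncated SVD. It requires no independence among the entries of the perturbation.

\begin{lemma}\label{lem:svd}
Let $Z$ be a random matrix such that $\bE\ip{Z}{W}^2\le v^2\fn{W}^2$ for every deterministic $W$. If $\varepsilon:=vd\sqrt r/\lambda\to0$, then
\[
\ip{[M+Z]_r-M}{T}=\ip{Z}{\cP T}+O_p\Big(\varepsilon v\big(\fn{\cP T}+\sqrt{r/d}\,\fn{T}\big)\Big).
\]
\end{lemma}

\emph{Step 1: Reduction to a martingale.} Put $\Delta_t'=\Delta_tI\{x_t\le2\}$ and
\[
Z_1=\frac1n\sum_{t=1}^nw_t\xi_tX_t,\qquad
Z_2=\frac1n\sum_{t=1}^n\big(\Delta'_{t-1}-w_t\ip{\Delta'_{t-1}}{X_t}X_t\big).
\]
By \eqref{eq:estimator}, Theorem \ref{thm:sgd} and $n=o(d^\gamma)$, we have $\Munbs_n=M+Z_1+Z_2$ with probability tending to one. By \eqref{eq:ipw}, both sums consist of martingale differences, and $w_t^2\le w_t/p_0$. Gaussian fourth moments give $\bE[\ip{W'}{X_t}^2\ip{W}{X_t}^2]\le3\fn{W'}^2\fn{W}^2$ for fixed $W,W'$. Hence, for every deterministic $W$,
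\[
\bE\ip{Z_1}{W}^2\le\frac{\sigma^2\fn{W}^2}{p_0n},\qquad
\bE\ip{Z_2}{W}^2\le\frac{6\fn{W}^2}{p_0n^2}\sum_{t=1}^n\rho_{t-1}^2
\lesssim\frac{\sigma^2\fn{W}^2}{n}\cdot\frac{\ell^2dr}{n^\alpha}.
\]
By Assumption \ref{as:snr}, the last factor tends to zero, and Lemma \ref{lem:svd} applies to $Z=Z_1+Z_2$ with $v=C\sigma/\sqrt n$. Using Assumption \ref{as:T} for its remainder and the last display for $\ip{Z_2}{\cP T}$, we obtain
\[
\widehat m_T-m_T=\ip{Z_1}{\cP T}+o_p\big(\sigma\fn{\cP T}/\sqrt n\big).
\]
Now take $W=\cP T/S(\cP T)$, so that $S(W)=1$ and $\fn{W}\le1$. Then
\[
\frac{\widehat m_T-m_T}{\sigma S(\cP T)/\sqrt n}=\frac1{\sqrt n}\sum_{t=1}^nD_t+o_p(1),\qquad D_t=\frac{w_t\xi_t\ip{X_t}{W}}{\sigma}.
\]

\emph{Step 2: The limit law.} For an array of martingale differences, $n^{-1/2}\sum_tD_t\xrightarrow{d}\mathcal N(0,1)$ provided that $\bE D_t^4$ is uniformly bounded and $n^{-1}\sum_t\bE_{t-1}D_t^2\to1$ in probability \citep[Theorem 35.12; the moment bound implies Lindeberg's condition]{billingsley1995}. The fourth moments are bounded because $w_t\le1/p_0$. Moreover, $\bE_{t-1}D_t^2=\bE_{t-1}[\ip{X_t}{W}^2/p_t(X_t)]$, and replacing $p_t$ by $p_\infty$ here gives $S(W)^2=1$. By Cauchy--Schwarz and $|p_t-p_\infty|\le1$,
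\[
\bE\Big|\frac1n\sum_{t=1}^n\bE_{t-1}D_t^2-1\Big|
\le\frac{\sqrt3}{p_0^2}\Big(\frac1n\sum_{t=1}^n\bE|p_t(X_t)-p_\infty(X_t)|\Big)^{1/2},
\]
which tends to zero by Assumption \ref{as:policy}. \qed

\section{Supporting Technical Results}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:drift}}\label{sec:drift}

We condition on $\cF_{t-1}$, assume $x_{t-1}\le2$, and take $\ell\ge\ell_0$ with $\ell_0$ sufficiently large. We drop the index $t-1$ from $\Delta,\rho,x$ and the index $t$ from $X,\xi,w,\eta,s$. Since $\fn{\Delta}\le\sqrt2\rho\le\lambda/4$, Weyl's inequality places the $r$ singular values of $\Msgd_{t-1}=A\Sigma B^\top$ in $[3\lambda/4,2]$.

\emph{Step 1: The size of the update.} We have $s=\eta w(\ip{\Delta}{X}-\xi)$. Put
\[
\zeta=\fn{XB}+\fn{A^\top X},\qquad
J=\frac{|\ip{\Delta}{X}-\xi|}{\sigma}\cdot\frac{\zeta}{\sqrt{dr}},\qquad
q=\frac{|s|\zeta}{\rho}.
\]
Both factors of $J$ have bounded sub-Gaussian norm: the first because $\fn{\Delta}\lesssim\sigma$, and the second because $XB$ and $A^\top X$ each consist of at most $dr$ standard normal entries. Their product is sub-exponential, so $\bE e^{J/K}\le2$ for a constant $K$. Thus $\bE J^2\lesssim1$, and $\cG_t=\{J\le K\ell\}$ fails with probability at most $2e^{-\ell}$.

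By \eqref{eq:ipw} and $\rho_t\le\rho\le C_0\sigma$,
\[
\eta w\lesssim\bar t^{\,\beta-\alpha}\lesssim\frac{\rho^2}{\sigma^2\ell^2dr}\lesssim\frac1{\ell^2},
\qquad\text{and so}\qquad
q^2=\frac{(\eta w)^2\sigma^2dr\,J^2}{\rho^2}\lesssim\frac{\eta wJ^2}{\ell^2}.
\]
Since $\bE[wJ^2]=\bE J^2$, it follows that
\begin{equation}\label{eq:q}
\bE q^2\lesssim\eta/\ell^2,\qquad\text{and}\qquad q\lesssim1/\ell\ \text{ on }\cG_t.
\end{equation}

\emph{Step 2: The drift.} Define the linear map $L(W)=WB\Sigma B^\top+A\Sigma A^\top W$. Multiplying out \eqref{eq:sgd} gives
\[
\Delta_t=\Delta-sL(X)+s^2XB\Sigma A^\top X.
\]
The last two terms have Frobenius norms at most $2\rho q$ and $\rho^2q^2$. Put $u=-2s\ip{L(X)}{\Delta}/\rho^2$, so that $|u|\le6q$. On $\cG_t$, expanding the square and using \eqref{eq:q} gives $\fn{\Delta_t}^2/\rho^2\le x+u+Cq^2\le3$. Also $\rho^2/\rho_t^2\le1+2/\bar t$. Since $\bar t\ge\ell^2$ and $\alpha<1$, we have $6/\bar t=(6/c)\,\bar t^{\,\alpha-1}\eta\le\lambda\eta/4$. Therefore
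\begin{equation}\label{eq:step}
x_t\le x+u+Cq^2+\lambda\eta/4\qquad\text{on }\cG_t.
\end{equation}

Let $A_\perp,B_\perp$ be orthonormal complements of $A,B$, and let $M^+$ be the pseudoinverse of $M$. From $A_\perp^\top\Delta=-A_\perp^\top M$, $\Delta B_\perp=-MB_\perp$ and $M=MM^+M$, we get
\[
\fn{A_\perp^\top\Delta B_\perp}=\fn{A_\perp^\top\Delta M^+\Delta B_\perp}\le\fn{\Delta}^2/\lambda\le\fn{\Delta}/4.
\]
Consequently,
\[
\ip{L(\Delta)}{\Delta}\ge\frac{3\lambda}4\big(\fn{\Delta B}^2+\fn{A^\top\Delta}^2\big)
\ge\frac{3\lambda}4\big(\fn{\Delta}^2-\fn{A_\perp^\top\Delta B_\perp}^2\big)\ge\frac\lambda2\fn{\Delta}^2.
\]
By \eqref{eq:ipw} we have $\bE[sX]=\eta\Delta$, and hence
\begin{equation}\label{eq:drift}
\bE u=-2\eta\ip{L(\Delta)}{\Delta}/\rho^2\le-\lambda\eta x.
\end{equation}

\emph{Step 3: Exponentiation.} If $x<1/2$, then \eqref{eq:q}, \eqref{eq:step} and $\eta\le c/\ell^2$ give $x_t\le1$ on $\cG_t$, so $e^{\ell x_t}I\{\cG_t\}\le e^\ell$.

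Suppose now that $x\ge1/2$. On $\cG_t$, the variable $z=\ell(u+Cq^2)$ satisfies $|z|\lesssim\ell q\lesssim1$. Taylor's formula gives a constant $C'\ge9$ such that
\[
e^zI\{\cG_t\}\le1+\ell u+C'\ell^2q^2.
\]
This also holds off $\cG_t$, because the right side is at least $(1-3\ell q)^2\ge0$. Taking expectations and using \eqref{eq:q}--\eqref{eq:drift},
\[
\bE\big[e^{\ell x_t}I\{\cG_t\}\big]\le e^{\ell x+\ell\lambda\eta/4}\big(1-\ell\lambda\eta/2+C\eta\big)
\le e^{\ell x+\eta(C-\ell\lambda/4)}\le e^{\ell x},
\]
since $\lambda\ge1/\kappa$ and $\ell$ is large. \qed

\subsection{Proof of Lemma \ref{lem:svd}}\label{sec:svd}

For deterministic $W_1,W_2$, applying the hypothesis to each entry of $W_1ZW_2$ and summing gives
\begin{equation}\label{eq:moment}
\bE\fn{W_1ZW_2}^2\le v^2\fn{W_1}^2\fn{W_2}^2.
\end{equation}
In particular, $\fn{Z}=O_p(vd)=o_p(\lambda)$. Let $\Ph$ and $\Qh$ project onto the top $r$ left and right singular vectors of $M+Z$. The discarded part $N=M+Z-[M+Z]_r$ satisfies
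\begin{equation}\label{eq:N}
N=\Ph_\perp(M+Z)=(M+Z)\Qh_\perp=\Ph_\perp N\Qh_\perp,\qquad \fn{N}\le\fn{Z}.
\end{equation}
The inequality holds because $[M+Z]_r$ is a best rank-$r$ approximation and $M$ has rank $r$.

\emph{Step 1: The angle.} Let $\theta=\max\{\fn{\Ph_\perp P},\fn{\Qh_\perp Q}\}$. Then also $\fn{P_\perp\Ph}\le\theta$, as $\fn{P_\perp\Ph}^2=r-\operatorname{tr}(P\Ph)=\fn{\Ph_\perp P}^2$. By \eqref{eq:N} and $M=MQ$, we have $\Ph_\perp M=N\Qh_\perp Q-\Ph_\perp ZQ$. Therefore
\[
\lambda\fn{\Ph_\perp P}\le\fn{\Ph_\perp M}\le\theta\fn{Z}+\fn{ZQ}.
\]
Together with the transposed inequality, this gives $(\lambda-\fn{Z})\theta\le\fn{ZQ}+\fn{PZ}$. By \eqref{eq:moment},
\begin{equation}\label{eq:theta}
\theta=O_p\big(v\sqrt{dr}/\lambda\big)=O_p\big(\varepsilon/\sqrt d\big).
\end{equation}

\emph{Step 2: The four blocks.} Since $\cP$ is self-adjoint, we must bound $\ip{R}{T}$, where
\[
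R=[M+Z]_r-M-\cP Z=P_\perp ZQ_\perp-N.
\]
Using \eqref{eq:N}, $MQ_\perp=0$ and $P_\perp M=0$, we find
\begin{align*}
PRQ&=-(P\Ph_\perp)N(\Qh_\perp Q),\\
PRQ_\perp&=-(P\Ph_\perp)ZQ_\perp,\\
P_\perp RQ&=-P_\perp Z(\Qh_\perp Q),\\
P_\perp RQ_\perp&=P_\perp\Ph ZQ_\perp=(P_\perp\Ph)PZQ_\perp+(P_\perp\Ph)(\Ph P_\perp)ZQ_\perp.
\end{align*}
Each factor in parentheses has Frobenius norm at most $\theta$. Let $T_{11}=PTQ$, $T_{12}=PTQ_\perp$, $T_{21}=P_\perp TQ$ and $T_{22}=P_\perp TQ_\perp$. Pairing corresponding blocks and applying Cauchy--Schwarz gives the deterministic bound
\[
|\ip{R}{T}|\le\theta^2\fn{Z}\fn{T_{11}}+\theta\fn{ZT_{12}^\top}+\theta\fn{T_{21}^\top Z}
+\theta\fn{PZT_{22}^\top}+\theta^2\fn{ZT_{22}^\top}.
\]
Inside these norms, $Z$ is multiplied only by deterministic matrices. So \eqref{eq:moment} and \eqref{eq:theta} yield, term by term,
\[
|\ip{R}{T}|=O_p(\varepsilon v)\Big(\varepsilon\fn{T_{11}}+\fn{T_{12}}+\fn{T_{21}}
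+\sqrt{\frac rd}\,\fn{T_{22}}+\frac{\varepsilon}{\sqrt d}\fn{T_{22}}\Big).
\]
The blocks $T_{11},T_{12},T_{21}$ have norms at most $\fn{\cP T}$, and $\fn{T_{22}}\le\fn{T}$. Since $\varepsilon\to0$, the lemma follows. \qed

\end{document}
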